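\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{Sparsity Thresholds of Raptor Codes under Maximum-Likelihood (ML) Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raptor codes protect packet transmissions by combining a pre-code with an LT code. Existing bounds on their maximum-likelihood (ML) decoding performance evaluate one design at a time. This paper determines the best asymptotic performance of any binary design with a given sparsity. Suppose that there are $k$ source packets, that the generator matrix of the pre-code has at most $w$ ones per source packet on average, and that the average LT degree is at most $\bar d$. For integers $3\le w=o(\ln k/\ln\ln k)$, $w\bar d=\ln k+c$, and fixed $c$ and $\delta\ge0$, the largest probability of decoding from $k+\delta$ packets tends to $e^{-e^{-c}}\prod_{i>\delta}(1-2^{-i})$. It follows that $2\sqrt{\ln k}+o(1)$ ones per source packet in the two generator matrices are necessary and sufficient for a non-vanishing success probability, whereas systematic Bernoulli pre-codes need at least $(1-o(1))\ln k$. We also allow coded packets to select intermediate packets non-uniformly. For every fixed real $w\in[2j-1,2j+1)$, $j=1,2,\ldots$, the least average degree at constant overhead then equals $(2j+1-w)/2+o(1)$ times the $j$-fold iterated logarithm of $k$.
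\end{abstract}

\section{Introduction}

Rateless codes let a transmitter serve receivers whose erasure rates it does not know. The transmitter keeps sending independently generated coded packets, and each receiver listens until it can solve for the $k$ source packets. A dense random binary code does this with very few extra packets. From $k+\delta$ packets, its \emph{maximum-likelihood} (ML) decoder succeeds with probability tending to
\[
\Pi_\delta=\prod_{i=\delta+1}^{\infty}(1-2^{-i}).
\]
The price is that each coded packet combines about $k/2$ source packets.

LT codes \cite{Luby} and Raptor codes \cite{Shok} lower this price. An LT code needs an average degree of order $\ln k$, since every source packet must be used. A Raptor code first applies a pre-code, which allows a smaller degree. The simplest pre-code to encode is one with a sparse generator matrix, and the whole encoder is then a product of two sparse matrices.

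Wang \emph{et al.} \cite{Wang} studied the rank of this product for a systematic pre-code with independent Bernoulli parity entries. They gave union and Bonferroni bounds on the success probability, found the dense binomial degree distribution to be the best of the four they compared, and left the optimal distribution and parameters for future work. L\'azaro \emph{et al.} \cite{Lazaro} obtained bounds for any pre-code with known weight and joint weight enumerators. They also treated multi-edge constructions such as RaptorQ, in which intermediate packets are not all selected equally often. These bounds evaluate a given design, but they do not say how sparse the best design can be.

Sparsity has been studied in related models. For a single square Bernoulli matrix, Cooper \cite{Cooper} found the sharp threshold for full rank, at $\ln k$ ones per row. For codes of constant rate and relative distance, G\'al \emph{et al.} \cite{Gal} showed that a two-layer encoder needs $\Theta((\log k/\log\log k)^2)$ connections per source bit. With a slowly growing number of layers, a bounded number of connections per bit suffices to approach the capacity of additive noise channels \cite{Li}. To our knowledge, the corresponding limits for the two generator matrices of a Raptor code have not been determined.

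Let $w$ be the average column weight of the pre-code's generator matrix and $\bar d$ the average degree. This paper makes the following contributions.
\begin{itemize}
\item We bound the success probability of every binary Raptor code in terms of $w$ and $\bar d$ alone. We also construct codes that attain the bound asymptotically at constant overhead, throughout the window $w\bar d=\ln k+O(1)$, for integers $3\le w=o(\ln k/\ln\ln k)$.
\item We deduce that the performance $\Pi_\delta$ of the binomial distribution can be reached with $2\sqrt{\ln k}+o(1)$ ones per source packet, and that this is optimal up to the $o(1)$ term. The ensemble of \cite{Wang} needs at least $(1-o(1))\ln k$ for every choice of its parameters.
\item For arbitrary non-uniform selection, we find the least average degree, with its leading constant, for every fixed real $w\ge1$. At constant overhead and $w=1,2,3,4,5$, it is asymptotic to $\ln k$, $\frac12\ln k$, $\ln\ln k$, $\frac12\ln\ln k$ and $\ln\ln\ln k$, respectively.
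\end{itemize}
Sparsity refers throughout to the generator matrix. The results therefore do not conflict with linear-time Raptor codes \cite{Shok}, whose pre-codes may reuse intermediate results during encoding.

Section~\ref{sec:model} describes the model and states four lemmas. Section~\ref{sec:uniform} derives the matching bounds for Raptor codes, and Section~\ref{sec:nonuniform} treats non-uniform selection. Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\section{An Introduction to Sparse Raptor Codes}\label{sec:model}

All linear algebra is over $GF(2)$, $|\cdot|$ denotes Hamming weight or cardinality, and limits are taken as $k\to\infty$.

The pre-code is an $n\times k$ matrix $\G$, which may be random and need not be systematic. Its rows are called \emph{positions}, and they correspond to the intermediate packets. A message $\x$ produces coded packets $\g_1\G\x,\g_2\G\x,\ldots$, where, given $\G$, the row vectors $\g_i$ are independent copies of a random vector $\g$.

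In a \emph{Raptor code}, $\g$ is formed by choosing a positive degree and then a uniformly random set of that many positions. Equivalently, $\g\ne\mathbf0$ and its law is invariant under permutations of the positions. In a \emph{generalized Raptor code}, the law of $\g$ is arbitrary and may depend on $\G$.

After $m$ packets have been received, let
\[
K_m=\{\x\in GF(2)^k:\ \g_i\G\x=0\text{ for }1\le i\le m\}.
\]
As in \cite{Wang}, ML decoding succeeds on the event $A_m^k$ that $K_m=\{\mathbf0\}$, and $\gamma=m/k$. A code is \emph{$(w,\bar d)$-sparse} if every realization of $\G$ has at most $wk$ ones and $\E[\,|\g|\mid\G]\le\bar d$. Its \emph{cost} is $w+\gamma\bar d$, which accounts for the ones in both stages per source packet.

For fixed $\G$ and $m$, the \emph{load} of a position $v$ is $m\Pr(g_v=1)$. The loads sum to at most $m\bar d$, and in a Raptor code each is at most $m\bar d/n$. The \emph{load of a message $\x$ outside a set $S$} is the total load of the positions $v\notin S$ with $(\G\x)_v=1$. Our impossibility results rest on the following two lemmas.

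\begin{lem}\label{lem:split}
Fix $\G$ in a generalized Raptor code, and fix a set $S$ of positions. Let $\x_1,\ldots,\x_M$ be linearly independent messages whose loads outside $S$ are at most $\sigma_1,\ldots,\sigma_M$. Let $Z$ be a sum of independent Bernoulli variables with means $\exp(-(1+m^{-1/3})\sigma_i)$. Then
\[
\Pr(A_m^k)\le\Pr(Z\le|S|)+2m^{-1/3}.
\]
In particular, $\Pr(A_m^k)\le 4/\E Z+2m^{-1/3}$ whenever $\E Z>2|S|$.
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{lem}\label{lem:span}
For any distribution on $GF(2)^b$, the probability that $b+\delta$ independent samples span the space is at most
\[
(1-2^{-b})^{-(b+\delta)}\prod_{i=\delta+1}^{\delta+b}(1-2^{-i}).
\]
\end{lem}
\begin{IEEEproof}
This is a direct consequence of a log-concavity theorem of Br\"and\'en and Huh \cite{BH}, and we claim no novelty for it. See Appendix B.
\end{IEEEproof}

Taking $b=k$ shows that $\limsup\Pr(A_{k+\delta}^k)\le\Pi_\delta$ for every sequence of generalized Raptor codes and every fixed $\delta$.

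Our constructions use \emph{draws}. A draw from a set of positions is a uniformly random unit vector supported in that set. Draws are independent and are added modulo two.

\begin{lem}\label{lem:balls}
If $Y$ is the weight of a sum of $\nu$ draws from $h$ positions, then $\E z^Y\le(z+\sqrt{\nu/h})^\nu$ for $0<z\le1$.
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Put $\beta(\x)=\E[(-1)^{\g\G\x}\mid\G]$, so that
\begin{equation}\label{eq:kernel}
\Pr(\x\in K_m\mid\G)=\left(\frac{1+\beta(\x)}2\right)^m.
\end{equation}
Averaging over $\G$ and summing over $\x\ne\mathbf0$ gives the union bound used in \cite{Wang}. The next lemma applies this sum slightly \emph{before} $k$ packets have arrived. It reduces the analysis to messages of low weight.

\begin{lem}\label{lem:transfer}
Consider generalized Raptor codes with a systematic $\G$ whose columns are independent and have weight at most $\omega\le\ln k$. Let $V$ be a fixed set of $(1+o(1))k$ positions that includes the systematic ones, and put
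\[
t(\x)=\frac1{|V|}\sum_{v\in V}(-1)^{(\G\x)_v}.
\]
Let $\rho_0=\rho_0(k)\in[k^{-1/2},1/4]$, and assume the following.
\begin{enumerate}
\item $\beta(\x)=t(\x)^d\xi(\x)$, where $0\le\xi\le1$, the integer $d=d(k)$ is odd, and $d/\ln(\omega/\rho_0)\to\infty$.
\item $|\E t(\x)|\le1/k$, where the expectation is over $\G$ and a uniform $\x$.
\item There are constants $C$ and $q$ such that, for every fixed $b\ge1$, the number $X$ of vectors in $K_{k-b}$ with weight in $[1,\rho_0k]$ satisfies $\limsup\E X\le C$ and $\liminf\Pr(X=0)\ge q$.
\end{enumerate}
Then $\liminf\Pr(A_{k+\delta}^k)\ge q\,\Pi_\delta$ for every fixed $\delta\ge0$.
\end{lem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\section{Performance Analysis of Sparse Raptor Codes}\label{sec:uniform}

In this section the LT code selects positions uniformly. We first analyze a particular design and then show that no design of the same sparsity does asymptotically better.

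\subsection{Lower Bound on the Best Decoding Success Probability}

\begin{thm}\label{thm:lower}
Fix $c\in\mathbb R$. Let $w=w(k)$ be an integer with $3\le w=o(\ln k/\ln\ln k)$, and let $\bar d=(\ln k+c)/w$. There are $(w,\bar d)$-sparse Raptor codes with a systematic pre-code such that, for every fixed $\delta\ge0$,
\[
\liminf\Pr(A_{k+\delta}^k)\ge e^{-e^{-c}}\,\Pi_\delta.
\]
\end{thm}

\begin{IEEEproof}
Take $h=\lceil k/\ln^2k\rceil$ parity positions, so that $n=k+h$. Each column of $\G$ is its systematic unit vector plus $w-1$ draws from the parity positions. Let $d$ be the largest odd integer not exceeding $\bar d$. The vector $\g$ is a sum of either $d$ or $d+2$ draws from all $n$ positions, with probabilities $1-a$ and $a$ chosen so that the mean number of draws is $\bar d$. It has odd weight and a permutation-invariant law, so this is a $(w,\bar d)$-sparse Raptor code.

We apply Lemma~\ref{lem:transfer} with $V$ the set of all positions, $\omega=w$ and $\rho_0=\ln^{-4}k$. The first condition holds because $\beta=t^d(1-a+at^2)$ and $\bar d/\ln\ln k\to\infty$. For uniform $\x$, the mean of $(-1)^{(\G\x)_v}$ is zero at a systematic position. At a parity position it is nonnegative and equals
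\[
\left(\frac{1+(1-2/h)^{w-1}}2\right)^k\le e^{-k/h}\le\frac1k.
\]
This gives the second condition.

For the third condition, fix $b$ and put $m=k-b$, $\theta=e^{-c}$ and $z=e^{-m\bar d/n}$. Since $m/n=1-O(\ln^{-2}k)$, we have
\begin{equation}\label{eq:z}
kz^w\to\theta,\qquad z\ge k^{-1/3-o(1)}.
\end{equation}
Let $\x$ have weight $r=\rho k\le\rho_0k$, and let $y=|\G\x|\le wr$. The inequality $(1-u)^i\le1-iu+i^2u^2/2$ for $0\le u\le1$ gives
\[
\frac{1+\beta(\x)}2\le1-\frac{\bar dy}n+\frac{(\bar d+2)^2y^2}{n^2}
\le1-\frac{\bar dy}n(1-3\rho\ln k).
\]
Thus (\ref{eq:kernel}) is at most $z_r^y$, where $z_r=z^{1-3\rho\ln k}$. The weight $y$ is $r$ plus the weight of a sum of $(w-1)r$ draws from the parity positions. By Lemma~\ref{lem:balls},
\begin{equation}\label{eq:phi}
\Pr(\x\in K_m)\le\phi_r^{\,r},\qquad
\phi_r=z_r\left(z_r+\sqrt{wr/h}\right)^{w-1}.
\end{equation}

If $r\le k^{1/4}$, then $\sqrt{wr/h}\le k^{-3/8+o(1)}=o(z_r/w)$ by (\ref{eq:z}), and $z_r^w=(1+o(1))z^w$. Hence $\phi_r=(\theta+o(1))/k$ uniformly, and
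\begin{equation}\label{eq:small}
\sum_{|\x|=r}\Pr(\x\in K_m)\le\frac{(\theta+o(1))^r}{r!}.
\end{equation}
If $k^{1/4}<r\le\rho_0k$, then $4wr/h\le4\rho\ln^3k\le1$. Using $(u+v)^{w-1}\le(2u)^{w-1}+(2v)^{w-1}$ and $w\ge3$, we obtain
\[
\phi_r\le2^wz_r^w+4z_r\rho\ln^3k.
\]
The first term is $k^{-1+o(1)}=o(\rho)$. The second is $o(\rho)$ because $z_r\le e^{-\bar d/2}$. Since $\binom kr\le(e/\rho)^r$, these weights contribute $\sum_r(o(1))^r=o(1)$ to $\E X$. Together with (\ref{eq:small}), this yields
\begin{equation}\label{eq:EX}
\limsup\E X\le e^\theta-1.
\end{equation}

Call a source packet \emph{silent} if none of the $m$ rows draws its systematic position or a position drawn by its column. Let $N$ count the silent packets. For fixed $r$, the $wr$ positions belonging to $r$ given columns are avoided by all rows with probability at least
\[
(1-\bar dwr/n)^m=(1+o(1))z^{wr}.
\]
Every set of silent packets is the support of a vector in $K_m$, so (\ref{eq:small}) supplies a matching upper bound. Therefore $\E\binom Nr\to\theta^r/r!$ for all $r$, and $N$ converges in distribution to a Poisson variable of mean $\theta$.

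For every fixed $R$, the variable $X-\sum_{r=1}^R\binom Nr$ is nonnegative, and it is at least one when $X>0$ and $N=0$. By (\ref{eq:EX}),
\[
\limsup\Pr(X>0,\ N=0)\le\sum_{r>R}\theta^r/r!.
\]
Letting $R\to\infty$ gives $\liminf\Pr(X=0)\ge e^{-\theta}$. Lemma~\ref{lem:transfer} completes the proof.
\end{IEEEproof}

\subsection{Upper Bound on the Decoding Success Probability of Every Raptor Code}

The next bound requires no knowledge of the pre-code or the degree distribution beyond their sparsity.

\begin{thm}\label{thm:upper}
Every $(w,\bar d)$-sparse Raptor code satisfies, for all $m\ge k\ge2$,
\[
\Pr(A_m^k)\le\Pi_{m-k}\exp\left(-ke^{-\gamma w\bar d}\right)+O(k^{-1/3}\ln k),
\]
where the implied constant is absolute.
\end{thm}

\begin{IEEEproof}
We may fix $\G$ and assume that $k$ is large. We may also assume $n\ge k$, since otherwise decoding is impossible. Put $m'=m+\lceil m^{2/3}\rceil$ and apply Lemma~\ref{lem:split} to $m'$ packets, with $S=\emptyset$ and the $k$ unit messages. If column $s$ has weight $w_s$, the corresponding message has load at most $m'\bar dw_s/k$. Since $\Pr(Z=0)\le e^{-\E Z}$, Jensen's inequality gives
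\[
\Pr(A_{m'}^k)\le\exp\left(-ke^{-(1+O(k^{-1/3}))\gamma w\bar d}\right)+2k^{-1/3}.
\]
The function $u\mapsto\exp(-ke^{-u})$ has slope at most one, and it exceeds $1-1/k$ for $u\ge2\ln k$. Hence
\begin{equation}\label{eq:gumbel}
\Pr(A_{m'}^k)\le\exp\left(-ke^{-\gamma w\bar d}\right)+O(k^{-1/3}\ln k).
\end{equation}

Let $\delta=m-k$ and $b=\lceil\log_2k\rceil$. If $\delta>b$, then $\Pi_\delta\ge1-1/k$, and the theorem follows from (\ref{eq:gumbel}) and $A_m^k\subseteq A_{m'}^k$.

Suppose that $\delta\le b$. Condition on the first $k-b$ rows, and let $p$ be the conditional probability of $A_m^k$. The space $K_{k-b}$ contains a subspace of dimension $b$. For decoding to succeed, the restrictions of the next $b+\delta$ rows must span the dual of that subspace. Lemma~\ref{lem:span} gives $p\le p_*$ for a deterministic $p_*=\Pi_\delta+O(k^{-1}\ln k)$.

Rows $k-b+1,\ldots,m'$ contain $Q=\lfloor m^{2/3}/(2b)\rfloor$ disjoint batches of $b+\delta$ rows. Each batch, independently, completes the decoding with conditional probability $p$. The conditional probability of $A_{m'}^k$ is therefore at least $1-(1-p)^Q$. Moreover,
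\[
p=p\left(1-(1-p)^Q\right)+p(1-p)^Q\le p_*\left(1-(1-p)^Q\right)+\frac1Q.
\]
Averaging gives $\Pr(A_m^k)\le p_*\Pr(A_{m'}^k)+1/Q$, and (\ref{eq:gumbel}) finishes the proof.
\end{IEEEproof}

\subsection{Special Cases of the Derived Bounds}

\begin{cor}\label{cor:optimal}
Let $c$, $w$ and $\bar d$ be as in Theorem~\ref{thm:lower}, and fix $\delta\ge0$. The supremum of $\Pr(A_{k+\delta}^k)$ over all $(w,\bar d)$-sparse Raptor codes tends to $e^{-e^{-c}}\Pi_\delta$.
\end{cor}
\begin{IEEEproof}
Here $\gamma w\bar d=\ln k+c+o(1)$, so Theorems~\ref{thm:lower} and~\ref{thm:upper} agree in the limit.
\end{IEEEproof}

The threshold depends on the product of $w$ and $\gamma\bar d$, while the cost is their sum. The cheapest design therefore divides its ones evenly between the two stages.

\begin{cor}\label{cor:cost}
Any sequence of Raptor codes with $m=m(k)\ge k$ and $\liminf\Pr(A_m^k)>0$ has cost at least $2\sqrt{\ln k}-o(1)$. There are Raptor codes that, for every fixed $\delta\ge0$ and $m=k+\delta$, have cost $2\sqrt{\ln k}+o(1)$ and satisfy $\Pr(A_m^k)\to\Pi_\delta$.
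\end{cor}
\begin{IEEEproof}
Theorem~\ref{thm:upper} forces $\gamma w\bar d\ge\ln k-O(1)$, and $w+\gamma\bar d\ge2\sqrt{\gamma w\bar d}$. In the other direction, take $w=\lceil\sqrt{\ln k}\rceil$ and $c>0$ in Theorem~\ref{thm:lower}. Then $w+\bar d\le2\sqrt{\ln k}+(1+c)/w$. A diagonal choice, with $c\to\infty$ sufficiently slowly, gives the assertion.
\end{IEEEproof}

The Bernoulli pre-code cannot realize this saving. When it is sparse, too many source packets take part in no parity packet, or there are too few parity packets.

\begin{cor}\label{cor:bernoulli}
Consider the ensemble of \cite{Wang}, in which $\G$ is systematic and its parity entries are independent Bernoulli$(\eta)$ variables. Let $w=1+(n-k)\eta$ be the expected column weight, and fix $\varepsilon\in(0,1/2)$. If $m\ge k$ and $w+\gamma\bar d\le(1-2\varepsilon)\ln k$, then $\Pr(A_m^k)\to0$, however $n$, $\eta$ and the degree distribution vary with $k$.
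\end{cor}
\begin{IEEEproof}
Every position has load at most $\gamma\bar d$, and $1+m^{-1/3}\le1/(1-\varepsilon)$ for large $k$. Also, $ke^{-(w+\gamma\bar d)/(1-\varepsilon)}\ge k^\varepsilon$.

If $\eta>\varepsilon$, there are at most $\varepsilon^{-1}\ln k$ parity positions. Apply Lemma~\ref{lem:split} with $S$ the set of these positions and with all unit messages. Then $\E Z\ge k^\varepsilon$, and the result follows.

If $\eta\le\varepsilon$, each column independently has weight one with probability $(1-\eta)^{n-k}\ge e^{-w/(1-\varepsilon)}$. With probability tending to one, there are at least $\frac12ke^{-w/(1-\varepsilon)}$ such columns. Apply Lemma~\ref{lem:split} to their unit messages with $S=\emptyset$. Now $\E Z\ge k^\varepsilon/2$, which again gives the result.
\end{IEEEproof}

\section{Investigation of the Impact of Non-Uniform Selection}\label{sec:nonuniform}

For fixed $w$ and bounded $\gamma$, Theorem~\ref{thm:upper} keeps the average degree of order at least $\ln k$. We now determine how much of this is due to uniform selection. Put $L_0=k$ and $L_i=\ln L_{i-1}$. Throughout this section $w\ge1$ is a fixed real number, and the integer $j$ and the numbers $f$ and $\Lambda$ are defined by
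\[
2j-1\le w<2j+1,\qquad f=\frac{2j+1-w}2\in(0,1],\qquad \Lambda=L_j.
\]

\subsection{A Sufficient Average Degree}

The construction uses a separate block of parity packets for each range of message weights, an idea found in the range detectors of \cite{Gal}.

\begin{thm}\label{thm:construction}
There are $(w,(f+o(1))\Lambda)$-sparse generalized Raptor codes with a systematic pre-code such that $\Pr(A_{k+\delta}^k)\to\Pi_\delta$ for every fixed $\delta\ge0$.
\end{thm}

\begin{IEEEproof}
By a diagonal argument, it suffices to achieve average degree $(f+3\varepsilon+o(1))\Lambda$ for each fixed $\varepsilon\in(0,1)$.

Assign $k_1=\lceil fk\rceil$ source packets to class I and the others to class II. Create parity blocks $0,\ldots,j-1$ of sizes
\[
h_0=\lfloor k/\Lambda^2\rfloor,\qquad h_i=\lfloor k/L_{j-i}\rfloor\quad(1\le i<j).
\]
Write $B_i=k/h_i$ for $i<j$, and $B_j=k$. Every column of $\G$ has its systematic one and two draws from each of blocks $1,\ldots,j-1$. A class II column also has two draws from block $0$. The number of ones is at most $(2j-1)k+2(k-k_1)\le wk$.

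The vector $\g$ is the sum of $d$ draws from all systematic positions, $d'$ draws from the systematic positions of class I, and two draws from each parity block. Here $d=\varepsilon\Lambda+O(1)$ is odd and $d'=(1+2\varepsilon)f\Lambda+O(1)$ is even. The average degree is as required.

Let $\x$ have $r_1$ ones in class I and $r_2$ in class II, with $r=r_1+r_2=\rho k$. Let $y_i$ be the weight of $\G\x$ in block $i$. Then
\begin{equation}\label{eq:beta}
\beta(\x)=(1-2\rho)^d\left(1-\frac{2r_1}{k_1}\right)^{d'}\prod_{i=0}^{j-1}\left(1-\frac{2y_i}{h_i}\right)^2.
\end{equation}
The first two conditions of Lemma~\ref{lem:transfer} hold with $V$ the systematic positions, $\omega=2j+1$ and $\rho_0=\Lambda^{-3}$. It remains to prove that $\E X\to0$ for $m=k-b$. All estimates below are uniform over $1\le r\le\rho_0k$.

Let $\ell$ be the largest index in $\{1,\ldots,j-1\}$ with $\rho\le B_\ell^{-1-\varepsilon/2}$, and let $\ell=0$ if there is none. In every case
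\begin{equation}\label{eq:maximal}
\rho>B_{\ell+1}^{-1-\varepsilon/2}.
\end{equation}
For $i\le\ell$ we have $y_i/h_i\le2\rho B_i=o(1)$. Bounding the factors with $i>\ell$ in (\ref{eq:beta}) by one gives $\beta(\x)\le e^{-2U}$, where
\[
U=d\rho+\frac{d'r_1}{k_1}+\sum_{i=0}^{\ell}\frac{2y_i}{h_i}=o(1).
\]
Since $(1+e^{-2U})/2\le e^{-U+U^2/2}$, equation (\ref{eq:kernel}) gives
\[
\Pr(\x\in K_m\mid\G)\le\exp\left(-(1+\varepsilon)\Lambda r_1-\frac\varepsilon2\Lambda r_2-\sum_{i=0}^{\ell}B_iy_i\right).
\]
Put $\psi_i=2e^{-2B_i}+4\rho B_i$. By Lemma~\ref{lem:balls}, $\E e^{-B_iy_i}\le\psi_i^r$ for $i\ge1$, and $\E e^{-B_0y_0}\le\psi_0^{r_2}$. The blocks are independent, so
\[
\Pr(\x\in K_m)\le(\chi_0\chi_1\cdots\chi_\ell)^r,
\]
where $\chi_0=\max\{e^{-(1+\varepsilon)\Lambda},e^{-\varepsilon\Lambda/2}\psi_0\}$ and $\chi_i=\psi_i$ for $i\ge1$. The block sizes give
\begin{equation}\label{eq:chi}
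\chi_0=O(B_1^{-1-\varepsilon})+o(\rho),\qquad
\chi_i=O(B_{i+1}^{-1-\varepsilon})+4\rho B_i\quad(1\le i\le\ell).
\end{equation}
In particular, all these factors are less than one for large $k$.

If $\ell=0$, then (\ref{eq:maximal}) and (\ref{eq:chi}) give $\chi_0=o(\rho)$. If $\ell\ge1$, they give $\chi_\ell=O(\rho B_\ell)$. In that case we also have $\chi_{\ell-1}=o(1/B_\ell)$, because $\rho\le B_\ell^{-1-\varepsilon/2}$ and $B_{\ell-1}=O(\ln^2B_\ell)$. Thus $\chi_0\cdots\chi_\ell=o(\rho)$ in both cases.

Using $\binom kr\le(e/\rho)^r$, we conclude that $\E X\le\sum_{r\ge1}(o(1))^r\to0$. Lemma~\ref{lem:transfer} applies with $q=1$, and Lemma~\ref{lem:span} gives the matching upper limit.
\end{IEEEproof}

\subsection{A Necessary Average Degree}

The converse sorts positions into widely separated ranges of load, in the way that vertices are sorted by degree in lower bounds for shallow networks \cite{DDPW}. Almost every light column must spend two ones in each of $j-1$ ranges. The ones left over determine the constant $f$.

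\begin{thm}\label{thm:converse}
Fix $\varepsilon>0$. For any sequence of $(w,\bar d)$-sparse generalized Raptor codes and any $m=m(k)\ge k$ with $\gamma\bar d\le(f-\varepsilon)\Lambda$, we have $\Pr(A_m^k)\to0$.
\end{thm}

\begin{IEEEproof}
Suppose not. Passing to a subsequence and fixing suitable realizations of $\G$, we may assume that $\G$ is deterministic and that $\Pr(A_m^k)$ is bounded away from zero. The total load is at most $k\Lambda$.

Put $S_0=\emptyset$. For $1\le i<j$, let $S_i$ be the set of positions of load greater than $L_i/(8j)$. These sets increase with $i$, and $|S_i|+1=O(k\Lambda/L_i)$ for $0\le i<j$.

\emph{Step 1: few independent messages have small load.}
Fix $\alpha\in(0,1)$ and $1\le i\le j$. Suppose that $M$ linearly independent messages each have load at most $(1-\alpha)L_i$ outside $S_{i-1}$. Lemma~\ref{lem:split} forces $\E Z=O(|S_{i-1}|+1)$. Since $e^{L_i}=L_{i-1}$ and $\Lambda\le\ln L_{i-1}$, this gives
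\begin{equation}\label{eq:few}
M=O\left(k\Lambda L_{i-1}^{-\alpha/2}\right)=o(k).
\end{equation}

\emph{Step 2: two ones in each range.}
Call column $s$ \emph{light} if its weight $w_s$ is at most $2j$. Fix $1\le i<j$, and consider the light columns that have at most one nonzero entry in $S_i\setminus S_{i-1}$. Group them by their restriction to this set. There are at most $|S_i|+1=o(k)$ groups, so all but $o(k)$ of these columns can be arranged in disjoint pairs within groups.

Each pair defines a message of weight two, and these messages are linearly independent. The image of such a message under $\G$ vanishes on $S_i\setminus S_{i-1}$ and has at most $4j$ ones outside $S_i$. Its load outside $S_{i-1}$ is therefore at most $L_i/2$. By (\ref{eq:few}), there are only $o(k)$ pairs. Hence all but $o(k)$ light columns have at least two ones in $S_i\setminus S_{i-1}$.

Let $S=S_{j-1}$, let $a_s$ be the number of ones of column $s$ outside $S$, and let $N_a$ count the columns with $a_s\le a$. We have shown that $a_s\le w_s-2(j-1)$ for all but $o(k)$ light columns. The columns that are not light have $2j+1-w_s\le0$. Consequently,
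\[
N_0+N_1+N_2=\sum_s\max\{3-a_s,0\}\ge\sum_s(2j+1-w_s)-o(k)\ge2fk-o(k).
\]
Applying (\ref{eq:few}) with $i=j$ to unit messages gives $N_0=o(k)$. Thus
\begin{equation}\label{eq:N}
N_1+N_2\ge2fk-o(k).
\end{equation}

\emph{Step 3: the remaining ones need large loads.}
Fix $0<\alpha<\min\{\varepsilon,1\}$. For $a\in\{1,2\}$, let $V_a$ be the set of positions outside $S$ whose load exceeds $(1-\alpha)\Lambda/a$. Restrict the $N_a$ columns with $a_s\le a$ to the rows in $V_a$. The null space of this submatrix has dimension at least $N_a-|V_a|$. It has a basis consisting of indicator vectors of minimal dependent sets of columns.

We claim that the columns in any such set have, in total, at most $a$ ones outside $S\cup V_a$. This is clear if the set is a single column that vanishes on $V_a$. If $a=1$, the only other possibility is two columns sharing their one in $V_a$, and these have no ones outside $S\cup V_a$. If $a=2$, regard a column with two ones in $V_a$ as an edge on $V_a$, and a column with a single one in $V_a$ as an edge to an extra vertex. Any other minimal dependent set is a cycle of this multigraph. At most two of its edges meet the extra vertex. Each of those has at most one nonzero entry outside $S\cup V_a$, and the other edges have none. This proves the claim.

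The image of each basis vector under $\G$ vanishes on $V_a$, so the claim bounds its load outside $S$ by $(1-\alpha)\Lambda$. Equation (\ref{eq:few}) with $i=j$ now gives $|V_a|\ge N_a-o(k)$. Since $V_1\subseteq V_2$, summing the loads and using (\ref{eq:N}) yields
\[
m\bar d\ge\frac{(1-\alpha)\Lambda}2\left(|V_1|+|V_2|\right)\ge(f-\alpha-o(1))k\Lambda.
\]
This contradicts $\gamma\bar d\le(f-\varepsilon)\Lambda$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have determined how sparse the two generator matrices of a binary Raptor code can be under ML decoding. With uniform selection, the least cost is $2\sqrt{\ln k}+o(1)$, and Corollary~\ref{cor:optimal} gives the best success probability at constant overhead across the threshold window for integers $3\le w=o(\ln k/\ln\ln k)$. With non-uniform selection and fixed $w$, every two further ones per column replace the required degree by a quantity of the order of its logarithm.

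The results are asymptotic and do not address decoding complexity. The threshold window for $w=2$ with uniform selection, and the lower-order terms in Section~\ref{sec:nonuniform}, remain to be found.

\section*{Appendix A: Proof of Lemma \ref{lem:split}}

For a row $\g$, define $\mathbf a\in GF(2)^M$ by $a_i=\sum_{v\notin S}g_v(\G\x_i)_v$. Then $\Pr(a_i=1)\le\sigma_i/m$. On $A_m^k$, the $m\times M$ matrix with entries $\g_l\G\x_i$ has rank $M$. The positions in $S$ contribute a summand of rank at most $|S|$ to this matrix. The $m$ vectors $\mathbf a$ must therefore have rank at least $M-|S|$.

Replace $m$ by a Poisson number of rows with mean $\mu=m+m^{2/3}$. By Chebyshev's inequality, this number is below $m$ with probability at most $2m^{-1/3}$. The copies of each possible value of $\mathbf a$ now form independent Poisson streams.

Take one nonzero value $\mathbf a$. Replace its stream by independent streams of unit vectors $\mathbf e_i$, one for each $i$ in its support and each with the same mean as the original stream. This can only increase the rank stochastically. To see this, condition on the span $W$ of all other streams. If $\mathbf a\in W$, the original stream adds nothing. Otherwise it adds exactly one to the rank when it is nonempty. In that case some $\mathbf e_i$ in the support of $\mathbf a$ also lies outside $W$, and its stream is nonempty with the same probability.

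Make this replacement for each value in turn. At the end, the numbers of copies of the $\mathbf e_i$ are independent Poisson variables with means $\mu\Pr(a_i=1)\le(1+m^{-1/3})\sigma_i$. The rank deficiency is the number of absent unit vectors, which stochastically dominates $Z$. This proves the first assertion. The second follows from Chebyshev's inequality and $\mathrm{Var}\,Z\le\E Z$.

\section*{Appendix B: Proof of Lemma \ref{lem:span}}

We use the following published results. If $J$ is an M-convex set of nonnegative integer vectors, that is, the set of integer bases of an integral polymatroid, then the polynomial $\sum_{\alpha\in J}\prod_v p_v^{\alpha_v}/\alpha_v!$ is log-concave on the positive orthant \cite[Theorems 2.30 and 3.10]{BH}. The Minkowski sum of two M-convex sets is M-convex \cite[Chapter 4]{Murota}.

Moving probability from the zero vector to a nonzero vector cannot reduce the probability of spanning. We may therefore assume that the distribution $p$ is supported on nonzero vectors. Let $J$ be the set of multiplicity vectors of total $b+\delta$ whose supports span $GF(2)^b$. It is the Minkowski sum of the set of indicator vectors of bases and the set of all multiplicity vectors of total $\delta$. Both sets are M-convex. Hence the spanning probability
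\[
P(p)=(b+\delta)!\sum_{\alpha\in J}\prod_v\frac{p_v^{\alpha_v}}{\alpha_v!}
\]
is log-concave. It is also invariant under invertible linear maps, which act transitively on the nonzero vectors. Averaging over these maps, and using continuity at the boundary, shows that the uniform distribution maximizes $P$.

Finally, $b+\delta$ uniform vectors of $GF(2)^b$ span with probability $\prod_{i=\delta+1}^{\delta+b}(1-2^{-i})$. Conditioning on all of them being nonzero multiplies this probability by at most $(1-2^{-b})^{-(b+\delta)}$.

\section*{Appendix C: Proof of Lemma \ref{lem:balls}}

Pairing draws that fall on the same position leaves exactly $Y$ draws unpaired. Thus $z^Y$ is at most the sum of $z^{\nu-2p}$ over all $p$ and all collections of $p$ disjoint pairs of coinciding draws. A given collection of $p$ pairs coincides with probability $h^{-p}$, and there are $\binom\nu{2p}(2p-1)!!\le\binom\nu{2p}\nu^p$ collections. Therefore
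\[
\E z^Y\le\sum_p\binom\nu{2p}(\nu/h)^pz^{\nu-2p}\le\left(z+\sqrt{\nu/h}\right)^\nu.
\]

\section*{Appendix D: Proof of Lemma \ref{lem:transfer}}

Fix $b$, put $m=k-b$, and write $\rho=|\x|/k$. Since $\G$ is systematic and $|V|=(1+o(1))k$, we have $t(\x)\le1-\rho$ and $t(\x)=1-2\rho+o(1)$ uniformly. Let $H$ be the binary entropy in nats. We sum (\ref{eq:kernel}) over three ranges of $\rho$.

If $\rho\ge3/4$, then $t(\x)<0$, and so $\beta(\x)\le0$. These messages contribute at most $e^{kH(1/4)}2^{-m}=o(1)$.

If $\rho_0<\rho\le1/4$, then $\beta(\x)\le e^{-d\rho}$. The function $F(y)=-\ln((1+e^{-y})/2)$ is increasing and concave, with $F(0)=0$ and $F(3)>0.64$. When $d\rho\ge3$, we have $H(\rho)<0.57<0.9F(d\rho)$. When $d\rho<3$, we have $F(d\rho)\ge d\rho/5$, while $H(\rho)\le\rho\ln(e/\rho_0)=o(d\rho)$. Each weight in this range therefore contributes at most
\[
e^{kH(\rho)-mF(d\rho)}\le e^{-kF(d\rho)/20}\le e^{-\sqrt k/100}
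\]
for large $k$, and the total is $o(1)$.

Call $\x$ \emph{balanced} if $1/4<\rho<3/4$. Then $|t(\x)|\le0.6$ for large $k$. The balanced messages contribute at most
\begin{equation}\label{eq:balanced}
2^b\,\E\left[e^{k|t|^d}\,\mathbf1\{|t|\le0.6\}\right],
\end{equation}
where the expectation is over $\G$ and a uniform $\x$. Changing one message bit together with its column changes $t$ by at most $4\omega/k$. The bounded differences inequality \cite{McD} and the second assumption give
\[
\Pr(|t|\ge\tau)\le2e^{-k\tau^2/(32\omega^2)}\qquad(\tau\ge k^{-1/3}).
\]
The values $|t|<k^{-1/3}$ contribute at most $1+o(1)$ to the expectation in (\ref{eq:balanced}). There are at most $|V|+1$ other values $\tau\le0.6$. Since $\tau^d\le0.6^{d-2}\tau^2$ and $0.6^d\omega^2\to0$, each contributes at most $2\exp(-k^{1/3}/(64\ln^2k))$. Hence (\ref{eq:balanced}) is at most $2^b+o(1)$.

Adding the zero vector and the vectors counted by $X$, we obtain $\E|K_m|\le2^b+1+C+o(1)$. We always have $|K_m|\ge2^b$, and $|K_m|\ge2^{b+1}$ if $\dim K_m>b$. Thus $\Pr(\dim K_m>b)\le(1+C)2^{-b}+o(1)$. It follows that, with probability at least $q-(1+C)2^{-b}-o(1)$, the space $K_m$ has dimension exactly $b$ and all its nonzero vectors are balanced.

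Condition on such a $\G$ and $K_m$. A fresh row restricts to a random linear functional on $K_m$. Its Fourier coefficient at a nonzero $\x\in K_m$ is $\beta(\x)$, and $|\beta(\x)|\le0.6^d\to0$. Since $b$ is fixed, this functional is within $o(1)$ of uniform in total variation. The next $b+\delta$ rows therefore complete the decoding with probability
\[
\prod_{i=\delta+1}^{\delta+b}(1-2^{-i})+o(1)\ge\Pi_\delta-o(1).
\]
Letting first $k$ and then $b$ tend to infinity proves the lemma.

\end{document}
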